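# Accelerating exact directed densest subgraph queries on unweighted graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The directed densest subgraph (DDS) problem asks for two vertex sets $S,T$ of a directed graph that maximize $|E(S,T)|/\sqrt{|S||T|}$. Published exact algorithms solve a flow problem or a linear program for each candidate ratio $|S|/|T|$, and their worst-case bounds allow $n^2$ ratios. In this paper, we give a deterministic exact algorithm for unweighted graphs with $n$ vertices and $m$ edges. It takes $mn^{3/4+o(1)}$ time when $m\le n^{7/4}$, and at most $mn^{7/9+o(1)}$ time for every $m$. We use lattice reduction to choose flow problems whose capacities have small denominators, so that each can be solved from earlier ones by few augmenting paths. We then find these paths without scanning the graph. The analysis rests on counting quadratic polynomials that are small on a short interval.

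**Keywords** Directed graph · Densest subgraph discovery · Maximum flow · Lattice reduction

## 1 Introduction

In a directed network, a dense region has two sides: the vertices that send edges and those that receive them. Purchased followers and the accounts they follow are one example, and hubs and authorities on the Web are another. Kannan and Vinay [13] measure such a region by $\rho(S,T)=|E(S,T)|/\sqrt{|S||T|}$. The *directed densest subgraph* (DDS) problem is to maximize this quantity. We study the worst-case time needed to solve it exactly.

**Prior works** Once the ratio $|S|/|T|$ is fixed, the problem reduces to linear programming [7] or to maximum flow [15]. There are $\Theta(n^2)$ ratios. The algorithms `DC-Exact` [18] and `CP-Exact` [17] of Ma et al. skip many of them by divide and conquer. `CP-Exact` takes $O(h\cdot t_{\mathsf{FW}})$ time, where $t_{\mathsf{FW}}$ is the cost of a Frank–Wolfe computation and $h$ is the number of ratios examined. Although $h$ is small in experiments, the bound proved for it is $h\le n^2$. With almost-linear maximum flow [5], ratio enumeration takes $mn^{2+o(1)}$ time. We know of no better published worst-case bound.

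**Contributions** Our main result is the following.

**Theorem 1.1** *Let $G$ be an unweighted directed graph with $n$ vertices and $m$ edges, without parallel edges or isolated vertices. A DDS of $G$ can be found deterministically in time*
$$m\,\bigl(n^{3/4}+n^{5/9}m^{1/9}\bigr)\,n^{o(1)}.$$
*This is $mn^{3/4+o(1)}$ if $m\le n^{7/4}$, and at most $mn^{7/9+o(1)}$ for all $m$.*

For $m=O(n)$, the exponent of $n$ falls from $3$ to $7/4$. The proof has three parts.

1. *Flow problems with small denominators.* We replace the ratios by rational test points near a hyperbola. Apart from those solved from scratch, all test points together need only $\tilde O(n^{2/3}m^{1/3})$ augmenting paths.
2. *An implicit residual search.* Two nearby feasible flows determine a vertex order in which every set met by a search has few boundaries. We use it to find augmenting paths by range queries.
3. *A bound on the exceptions.* An arithmetic argument shows that only $\tilde O(n^{3/4})$ short intervals of ratios lack such an order.

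**Outline** Section 2 reviews related work, and Sect. 3 states the problem and the tools we cite. Section 4 reduces DDS to integral flow problems, which Sect. 5 solves. Section 6 concludes. Two counting lemmas are proved in the Appendix (Sect. 7).

## 2 Related work

**Densest subgraph on undirected graphs** Goldberg [9] solves this problem with $O(\log n)$ maximum flows, and Grigorescu and Taziki [10] give a linear-time approximation scheme. No ratio has to be guessed in this setting.

**Densest subgraph on directed graphs** Besides the exact methods above, Zhou et al. [25] obtain practical speedups from graph reduction and gradient projection. Approximation schemes appear in [8, 17, 23], and Mitrović and Pan [19] sparsify the input while preserving an approximate DDS. We take from [7, 17] the dual program that divides each edge between its endpoints. We take from [17, 18] the core reduction and the recursion on intervals of ratios.

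**Techniques from other areas** Counting lattice points by determinants goes back to Jarník [11]. Bernik et al. [3] bound the set on which a linear form and its derivative are both small, and Beresnevich et al. [2] use such bounds to find rational points near curves. Section 4 follows this pattern, with estimates proved from scratch because they must be uniform in the density. Our contraction step is in the spirit of Orlin's contraction of abundant arcs [21]. Describing cuts by a few tree edges [14] and evaluating them by range searching [20] are ideas from global minimum cut.

## 3 Preliminaries

### 3.1 Problem definition

We represent $G=(V,E)$ by a bipartite graph with a left and a right copy of $V$. An edge $(u,v)$ joins the left copy of $u$ to the right copy of $v$. For a node set $A$, let $s(A)$, $t(A)$ and $e(A)$ count its left nodes, right nodes and induced edges.

**Definition 3.1** *(DDS)* If $s(A)t(A)>0$, the density of $A$ is $\rho(A)=e(A)/\sqrt{s(A)t(A)}$. A DDS is a set of maximum density.

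Fix a DDS $A^*$, with counts $s^*,t^*,e^*$ and density $\rho^*\in[1,n]$. We work on a word RAM, and $\tilde O$ hides powers of $\log n$. All numbers computed are rationals with $O(\log n)$ bits. Theorem 1.1 will follow by binary search from an algorithm for the next problem.

**Problem 3.1** *(Gap problem)* Given $\rho\in[1/2,n]$ and $\gamma\in[n^{-6}/8,1]$, return a set of density greater than $\rho$, or correctly report that $\rho^*<(1+\gamma)\rho$.

### 3.2 Algorithmic tools

We use four known results. In the first two, the graph has $O(m)$ edges and integer weights bounded by $n^{O(1)}$. Smaller graphs are padded.

* **Maximum flow** [5]. An integral maximum flow and a minimum cut can be found deterministically in $m^{1+o(1)}$ time.
* **Tree cut sparsifiers** ([6, Theorem 1.5]; the notion is Räcke's [22]). For an undirected graph $W$ with weights $w$, one can find deterministically, in $m^{1+o(1)}$ time, a nonnegatively weighted tree $\mathcal T$ on a superset of $V(W)$ such that
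$$w(\partial A)\le \mathrm{cut}_{\mathcal T}(A)\le\alpha\, w(\partial A)\qquad\text{for all }A\subseteq V(W).$$
Here $\alpha=n^{o(1)}$ is known, $\partial A$ is the set of edges with exactly one end in $A$, and $\mathrm{cut}_{\mathcal T}(A)$ is the least weight of tree edges separating $A$ from $V(W)\setminus A$.
* **Lattice reduction** [16]. A rational lattice in $\mathbb R^3$ has a basis $P_1,P_2,P_3$, computable in time polynomial in the bit length, with $|a_j|\,\|P_j\|=O(\|\sum_i a_iP_i\|)$ for all $j$ and all real $a_1,a_2,a_3$.
* **Cycle canceling** [12, 24]. Given a flow with bounds and linear costs, one can repeatedly take an undirected cycle of edges strictly inside their bounds and push flow around it, without increasing the cost, until an edge reaches a bound. Removing all such cycles takes $O(\log n)$ time per edge.

## 4 From DDS to integral flows

In this section, we restrict the graph to a core (Sect. 4.1), state the flow problems (Sect. 4.2), choose their capacities (Sect. 4.3), and count them (Sect. 4.4).

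### 4.1 Restriction to a core

We try each of the $O(\log n)$ powers of two $\kappa\in(1/(2\sqrt n),\sqrt n]$. Call a trial *promising* if $\rho^*\ge(1+\gamma)\rho$ and $\sqrt{s^*/t^*}=\kappa z^*$ with $z^*\in[1,2)$. It suffices to find a set of density greater than $\rho$ in a promising trial. Put
$$\lambda_0=\frac{\rho}{2\kappa},\qquad \mu_0=\frac{\rho\kappa}{2},\qquad r=\min\{\lambda_0,\mu_0\},\qquad \mathrm{vol}(A)=\lambda_0s(A)+\mu_0t(A).$$

Let $B$ be the largest subgraph whose left degrees are at least $\lambda_0/2$ and whose right degrees are at least $\mu_0$. Peeling finds it in linear time. The set $A^*$ lies in a subgraph with left degrees at least $\frac{\rho^*}{2}\sqrt{t^*/s^*}$ and right degrees at least $\frac{\rho^*}{2}\sqrt{s^*/t^*}$ ([18]; see [17, Theorem 5.1]). Hence $A^*\subseteq B$ in a promising trial.

If $B$ is empty, the trial ends. If $\rho(B)>\rho$, we return $B$. Otherwise, set
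$$M=e(B),\qquad K=Mr^{-2/3}.$$

**Lemma 4.1** *We have $\mu_0t(B)\le M$, $\mathrm{vol}(B)\le3M$, $1/8\le r\le n$, and $K^3\le64n^2M$.*

*Proof* The degree bounds give $\lambda_0s(B)\le2M$ and $\mu_0t(B)\le M$. From $\rho(B)\le\rho$ we get $M^2\le4\lambda_0s(B)\cdot\mu_0t(B)$. Thus $M\le4\lambda_0s(B)$ and $M\le8\mu_0t(B)$. Since $s(B),t(B)\le\min\{n,M\}$, we obtain $r\ge1/8$ and $M\le8rn$, and the latter bounds $K^3=M^3/r^2$. Finally, $r\le\rho/2\le n$. □

### 4.2 The dual program

An *instance* is obtained from $B$ by adding an isolated sink $\omega$ and then possibly merging nodes, keeping loops and parallel edges. The node containing the sink is again called $\omega$. A *set of the instance* is a set of nodes other than $\omega$, identified with the corresponding subset of $B$.

A point $p=(\lambda,\mu)$ gives each node $v\neq\omega$ the capacity $\mathrm{cap}_p(v)=\lambda s(v)+\mu t(v)$. The sink has infinite capacity. An *assignment* $x$ divides each edge $f$ into nonnegative shares $x(f,v)$, held by its endpoints and summing to one. The load $\mathrm{load}_x(v)$ is the total share held by $v$. The *excess* is
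$$\mathrm{exc}_p(x)=\sum_{v\ne\omega}\max\{0,\mathrm{load}_x(v)-\mathrm{cap}_p(v)\},$$
and $x$ is *feasible* if its excess is zero.

For a set $A$ of the instance, let $\mathrm{out}_x(A)$ be the total share that $A$ holds on $\partial A$. The loads in $A$ sum to $e(A)+\mathrm{out}_x(A)$, so
$$g_p(A):=\lambda s(A)+\mu t(A)-e(A)=\sum_{v\in A}\bigl(\mathrm{cap}_p(v)-\mathrm{load}_x(v)\bigr)+\mathrm{out}_x(A).\tag{4.1}$$

To *solve* $p$ is to find either a feasible assignment or a *witness*, which is a set with $g_p(A)<0$. By (4.1), the two outcomes exclude each other. If $\lambda\mu\ge\rho^2/4$, a witness has density greater than $\rho$ by the AM–GM inequality.

A positive integer $q$ is a *denominator* of $p$ if $q\lambda,q\mu\in\mathbb Z$. In that case, one maximum flow solves $p$: each edge supplies $q$ units to its endpoints, and $v$ absorbs at most $q\,\mathrm{cap}_p(v)$. Either all supply is routed, with shares in $\frac1q\mathbb Z$, or the minimum cut gives a witness.

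**Example 4.1** Take all six edges from two left nodes to three right nodes. For $p=(3/2,1)$, halving every edge is feasible. For $p=(4/3,1)$, the whole graph is a witness, since $8/3+3<6$.

### 4.3 Choosing the test points

Associate with a set $A$ the polynomial
$$P_A(z)=\lambda_0s(A)-e(A)z+\mu_0t(A)z^2.$$
Let $\lambda'=\lambda_0/\lfloor\lambda_0/r\rfloor$ and $\mu'=\mu_0/\lfloor\mu_0/r\rfloor$, both of which lie in $[r,2r)$. Every $P_A$ belongs to the lattice
$$\Lambda=\{\lambda's-ez+\mu'tz^2:\ s,e,t\in\mathbb Z\},$$
whose determinant is at least $r^2$.

An *interval* is a member of the binary tree obtained by repeatedly halving $[1,2)$. For an interval $I$, we write $c$ for its center, $\delta$ for its length, and $\eta=\delta^2M$. Define
$$\|P\|_I=\max\left\{\frac{|P(c)|}{\delta^2},\frac{|P'(c)|}{\delta},\frac{|P''|}{2}\right\},\qquad \ell(I)=\min_{0\ne P\in\Lambda}\|P\|_I.$$
Call $I$ *live* if $\ell(I)\le81M$.

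**Lemma 4.2** (Test points) *In $\tilde O(1)$ time one can compute $\ell(I)$ and two points*
$$p^\pm=\left(\frac{\lambda_0}{\zeta^\pm},\ \mu_0\Bigl(\zeta^\pm+\frac{\nu^\pm}{\zeta^\pm}\Bigr)\right),\qquad |\zeta^\pm-(c\pm\delta)|\le\frac\delta8,\quad 0\le\nu^\pm\le\delta^2,$$
*each with a denominator of size $O(1/(\delta^2\ell(I)))$.*

*Proof* Compute a reduced basis of $\Lambda$ in the three coordinates that define $\|\cdot\|_I$. A shortest vector has bounded coefficients in this basis, so enumeration gives $\ell(I)$.

Let $Q=C_1/(\delta^2\ell(I))$ for a large constant $C_1$, and fix a sign. Define a linear functional on quadratics by
$$\mathcal L_0(1)=Q,\qquad \mathcal L_0(z-c)=\pm Q\delta,\qquad \mathcal L_0((z-c)^2)=\tfrac32Q\delta^2.$$
As in Babai's rounding [1], obtain $\mathcal L$ by rounding the values of $\mathcal L_0$ on the basis to nearest integers. Then $\mathcal L$ is integral on $\Lambda$, and every quadratic $P$ satisfies
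$$|\mathcal L(P)-\mathcal L_0(P)|=O(\|P\|_I/\ell(I))\le Q\delta^2\|P\|_I/100.$$
The polynomials $\delta^2$, $\delta(z-c)$ and $(z-c)^2$ have norm one. Hence each of the three prescribed values changes by at most one percent. It follows that
$$\zeta=\frac{\mathcal L(z)}{\mathcal L(1)},\qquad \nu=\frac{\mathcal L(z^2)}{\mathcal L(1)}-\zeta^2=\frac{\mathcal L((z-c)^2)}{\mathcal L(1)}-(\zeta-c)^2$$
lie in the stated ranges. The number $q=\mathcal L(z)=O(Q)$ is a positive integer. Multiplying the point by $q$ gives $(\mathcal L(\lambda_0),\mathcal L(\mu_0z^2))\in\mathbb Z^2$. □

We call $p^-,p^+$ the *test points* of $I$. They satisfy $\zeta^\pm\in[3/8,21/8]$, and the product of their coordinates is at least $\rho^2/4$. For a test point $p$ with parameters $\zeta,\nu$,
$$\zeta\, g_p(A)=P_A(\zeta)+\nu\mu_0t(A).\tag{4.2}$$

**Lemma 4.3** (Interpolation) *There is a constant $\theta_0>0$ with the following property. If $p$ is a test point of a proper descendant of $I$, then for some $\theta\in[\theta_0,1-\theta_0]$, the point $\theta p^-+(1-\theta)p^+$ has the same first coordinate as $p$, and their second coordinates differ by $O(\delta^2\mu_0)$.*

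*Proof* If the descendant has length $\delta'\le\delta/2$, then $|\zeta-c|\le(\delta-\delta')/2+9\delta'/8\le13\delta/16$. So $\zeta$ lies between $\zeta^-$ and $\zeta^+$, at distance at least $\delta/16$ from both, while $\zeta^+-\zeta^-\le9\delta/4$. Define $\theta$ by $1/\zeta=\theta/\zeta^-+(1-\theta)/\zeta^+$. On $[3/8,8/3]$, the map $z\mapsto1/z$ is bi-Lipschitz and has bounded second derivative. Therefore $\theta$ is bounded away from $0$ and $1$, and $\theta\zeta^-+(1-\theta)\zeta^+=\zeta+O(\delta^2)$. All terms $\nu/\zeta$ are $O(\delta^2)$. □

**Lemma 4.4** (Tracking the DDS) *In a promising trial, let $z^*\in I$ and let $p$ be a test point of $I$. Then $g_p(A^*)\le10\eta$. If $g_p(A^*)\ge0$, then $5\delta^2\ge\gamma$ and the child of $I$ containing $z^*$ is live.*

*Proof* Put $a=\mu_0t^*\le M$ and $b=e^*-\rho\sqrt{s^*t^*}$. Since $\lambda_0s^*=a(z^*)^2$ and $\rho\sqrt{s^*t^*}=2az^*$, we have
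$$P_{A^*}(z)=a(z-z^*)^2-bz,\qquad b\ge2\gamma a.$$
By (4.2) and $|\zeta-z^*|\le13\delta/8$,
$$g_p(A^*)=\frac a\zeta\bigl((\zeta-z^*)^2+\nu\bigr)-b\le10a\delta^2-b.$$
This proves the first claim. If $g_p(A^*)\ge0$, then $2\gamma a\le b\le10a\delta^2=40a(\delta/2)^2$. Hence $5\delta^2\geq\gamma$, and $P_{A^*}$ has norm at most $81a$ on the child containing $z^*$. □

### 4.4 Counting intervals

Fix the parameters
$$X=\bigl\lceil\max\{n^{3/4},\,n^{5/9}m^{1/9}\}\bigr\rceil,\qquad Z=\lceil Xr^{2/3}\rceil.$$

**Definition 4.1** *(Irregular interval)* An interval $I$ is *irregular* if there are a number $H=2^ir\le M/\sqrt Z$, with $i$ a nonnegative integer, and a polynomial $P=\lambda's-ez+\mu'tz^2\in\Lambda$ such that
$$s,t\ge0,\qquad 0<\lambda's+\mu't\le H,\qquad \max\{|P(c)|,\delta|P'(c)|\}\le\frac{\delta^2M^2}{ZH}.$$
Otherwise $I$ is *regular*.

The next two lemmas will bound the numbers of augmenting paths and of maximum flows, respectively. Their proofs are in the Appendix.

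**Lemma 4.5** *For each length $\delta$, the sum of $M/\ell(I)$ over live intervals of that length is $\tilde O(K)+\delta M$.*

**Lemma 4.6** *For each length $\delta$, there are $\tilde O(y+\delta^{3/2}y^3)$ irregular intervals of that length, where $y=K/\sqrt Z$.*

## 5 Fast flow solutions for DDS

### 5.1 Algorithm framework

The *successors* of an interval are its live children if $5\delta^2\ge\gamma$. Otherwise it has none. A trial calls `Global`$([1,2))$ in Algorithm 1 and stops as soon as it finds a witness.

```
Algorithm 1: One trial for the gap problem.
1  Function Global(I):
2      solve both test points of I on B by maximum flow;
3      if δ ≤ 1/X and Prepare(I) succeeds then Local(I);
4      else foreach successor I' of I do Global(I');
5  Function Local(I):
6      foreach successor I' of I do
7          solve both test points of I' by Repair;
8          Local(I');
```

`Prepare` (Sect. 5.2) builds a merged instance and an index that serve all descendants of $I$. `Repair` (Sect. 5.4) solves test points on that instance, using the search of Sect. 5.3.

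### 5.2 Preparing an interval

Let $x^-,x^+$ be feasible for the test points of $I$ in some instance. Define a weighted graph $W$ on its nodes as follows.

* A non-loop edge $f$ has weight $w(f)=\min_v\{x^-(f,v)+x^+(f,v)\}$, the minimum being over its endpoints.
* Each $v\ne\omega$ has an extra edge to $\omega$ of weight $\sum_\pm(\mathrm{cap}_{p^\pm}(v)-\mathrm{load}_{x^\pm}(v))$.

By (4.1), every set $A$ of the instance satisfies
$$w(\partial A)\le g_{p^-}(A)+g_{p^+}(A).\tag{5.1}$$
The *majority assignment* $\hat x$ gives each edge entirely to an endpoint with the larger combined share. On an edge $f$, the deviations of $x^-$ and $x^+$ from $\hat x$ add up to $w(f)$. Hence
$$|\mathrm{cap}_{p^\pm}(A)-\mathrm{load}_{\hat x}(A)|\le w(\partial A).\tag{5.2}$$

Let $\mathcal T$ be a tree cut sparsifier of $W$. For $\tau\ge0$, two nodes of $W$ are in the same *$\tau$-class* if all edges of their tree path weigh more than $\tau$. Let $k(\tau)$ be the number of classes. Order the nodes of $W$ by first visit in a depth-first traversal of $\mathcal T$. A *gap* is a pair of consecutive nodes, and its weight is the least weight on their tree path.

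**Lemma 5.1** *For every $\tau\ge0$ and $A\subseteq V(W)$:*

1. *The sum of $w(\partial C)$ over all $\tau$-classes $C$ is at most $2\tau k(\tau)$.*
2. *If $\alpha w(\partial A)\le\tau$, then $A$ is a union of $\tau$-classes.*
3. *At most $2k(\tau)$ gaps have weight at most $\tau$.*
4. *The gaps with exactly one end in $A$ have total weight at most $2\alpha w(\partial A)$.*

*Proof* While a component of the tree contains two classes, delete an edge of weight at most $\tau$ between them. This deletes $k(\tau)-1$ edges and leaves one class in each component. Each deleted edge touches two components, which gives (1). A tree cut of weight at most $\tau$ splits no class, which gives (2).

Each tree edge lies on the paths of at most two gaps. The path of a gap in (3) contains a deleted edge. The path of a gap in (4) contains an edge of the minimum tree cut for $A$. Both bounds follow. □

**Definition 5.1** *(Thin tree)* The tree $\mathcal T$ is *thin* if
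$$k(\tau)\min\{k(\tau),\eta/\tau\}\le C_0Z\quad\text{for all }\tau\ge0,$$
where $\eta/0=\infty$ and $C_0$ is a sufficiently large absolute constant.

Thinness can be checked by sorting the tree edges and using union–find.

**Lemma 5.2** *If $I$ is regular, then $\mathcal T$ is thin, whatever the instance and the feasible assignments $x^\pm$.*

*Proof* Let $k=k(\tau)$. We may assume $k\ge24\sqrt Z$. By Lemma 5.1(1), fewer than $k/4$ classes have $w(\partial C)>8\tau$. By Lemma 4.1, fewer than $k/4$ have volume above $12M/k$. So some class $C\not\ni\omega$ has neither property. Since $\mathrm{vol}(C)\ge r$, there is $H=2^ir$ with $i\geq 0$ and $12M/k\le H<24M/k\le M/\sqrt Z$.

Consider $P=\lambda_0s(C)-\mathrm{load}_{\hat x}(C)z+\mu_0t(C)z^2\in\Lambda$. By (5.2) and the calculation behind (4.2), $|P(\zeta^\pm)|=O(\tau+\delta^2H)$. Expanding both values about $c$ gives
$$|P(c)|+\delta|P'(c)|=O(\tau+\delta^2H).$$
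Regularity forces $\delta^2M^2/(ZH)=O(\tau+\delta^2H)$. This says $\eta k/Z=O(\max\{\tau,\eta/k\})$, which is the required inequality. □

**Blocks** We turn the node order into nested partitions, called *levels* $0,\dots,L$, whose parts are contiguous *blocks*. Rank the gaps by increasing weight. Level $0$ has one block. Phase $i=0,1,\dots$ cuts the gaps of ranks $2^i,\dots,2^{i+1}-1$. Each step of the phase creates a level by cutting every block at the positional median of the phase's gaps inside it, if there are any.

Thus $L=O(\log^2n)$, and level $L$ consists of singletons. Every other block has one or two children, and blocks on different levels count as distinct. Let $b_j$ be the number of blocks on level $j$. With respect to a set $R$, a block is *empty* if it avoids $R$, *full* if it lies in $R$, and *mixed* otherwise.

**Lemma 5.3** *If $\mathcal T$ is thin and $w(\partial R)=O(\eta)$, then level $j$ has $O(\alpha Z/b_j)$ mixed blocks.*

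*Proof* This is clear for $j=0$. Let level $j$ be created in phase $i$, and let $\tau$ be the weight of the gap of rank $2^i$. Lemma 5.1(3) gives $b_j\le2^{i+1}\le4k(\tau)$. Each mixed block contains a gap of weight at least $\tau$ with exactly one end in $R$. By Lemma 5.1(4), there are at most $\min\{b_j,O(\alpha\eta/\tau)\}$ mixed blocks. Multiply by $b_j$ and use thinness. □

**Rounding** Consider an instance with $N$ nodes and a fixed integral *default* assignment $x^0$. Let $\Delta(x)$ be the set of edges on which $x\ne x^0$. We store $x$ only on $\Delta(x)$. Let $\Phi(x)$ be the total share that $x$ gives to endpoints receiving nothing of that edge under $x^0$. The function $\Phi$ is linear. Put
$$\Psi_p(x)=\Phi(x)+2N\,\mathrm{exc}_p(x).$$

**Lemma 5.4** (Rounding) *Let $p$ have denominator $q$. In $\tilde O(N+|\Delta(x)|)$ time, and without increasing $\mathrm{exc}_p$ or $\Psi_p$, one can change $x$ so that all shares lie in $\frac1q\mathbb Z$ and $|\Delta(x)|\le\Phi(x)+N$.*

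*Proof* Call an edge *free* if both its shares are positive. Add a free auxiliary edge $v\omega$ for each $v\neq\omega$ whose load differs from its capacity. This edge carries the difference, which may reach zero but not change sign.

Pushing around a cycle of free edges changes $\Phi$ at a rate of absolute value at most $N$, and changes the excess at rate $-1$, $0$ or $1$. A direction that does not increase $\Psi_p$ therefore does not increase the excess. Cancel cycles with cost $\Psi_p$ until the free edges form a forest.

Fewer than $N$ edges remain fractional, and every other edge of $\Delta(x)$ contributes one to $\Phi$. At a leaf $v\ne\omega$ of the forest, the load equation forces the value on the remaining edge into $\frac1q\mathbb Z$. Removing leaves one at a time proves this for every edge. □

The procedure `Prepare`$(I)$ starts from the assignments found in line 2 of Algorithm 1.

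1. Build $W$ and $\mathcal T$, and fail if $\mathcal T$ is not thin. Fix the majority assignment as the default $x^0$.
2. Merge each $20\alpha\eta$-class into one node. Round $x^-$ and $x^+$ in the merged instance.
3. Rebuild $W$ and $\mathcal T$ from the rounded assignments, keeping $x^0$. Fail if the new tree is not thin.
4. Build the blocks of the new tree. For each non-loop edge $uv$ given to $u$ by $x^0$, store the point (position of $u$, position of $v$) in a two-dimensional range tree.

The weights of $W$ become polynomially bounded integers after multiplication by the two denominators, so the procedure takes $m^{1+o(1)}$ time. The range tree can disable or enable a point, or report an enabled point in a rectangle, in $O(\log^2n)$ time.

**Lemma 5.5** *`Prepare` succeeds on every regular interval. Whenever it succeeds, the merged instance has $N=O(\min\{n,\alpha Z\})$ nodes, and $x^\pm$ are feasible with $\Phi(x^\pm)=O(\alpha N\eta)$. If, in addition, the trial is promising and $z^*\in I$, then $A^*$ is a set of the merged instance.*

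*Proof* Merging and rounding preserve feasibility, so Lemma 5.2 applies to both trees. Thinness at $\tau=20\alpha\eta$ gives $N=O(\alpha Z)$. Before rounding, $\Phi(x^-)+\Phi(x^+)$ is at most the weight between classes, which is $O(\alpha N\eta)$ by Lemma 5.1(1). Rounding a feasible assignment does not increase $\Phi$.

For the last claim, Lemma 4.4 and (5.1) give $w(\partial A^*)\le20\eta$ in step 1. By Lemma 5.1(2), $A^*$ is a union of classes, and none of them contains $\omega$. □

### 5.3 Searching the residual graph

Fix a prepared interval $I$. From now on, $x^\pm$ and $w$ refer to step 3. Let $p$ be a test point of a proper descendant of $I$, and let $x$ be any assignment of the merged instance.

An edge $f=uv$ gives a *residual arc* $u\to v$ if $x(f,u)>0$. A *target* is a node whose load is below its capacity at $p$; this includes $\omega$. Arcs of edges in
$$F=\Delta(x)\cup\Delta(x^-)\cup\Delta(x^+)$$
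are *explicit*, and the others are *implicit*. The next lemma shows that following the explicit arcs alone already produces sets with small boundary in $W$.

**Lemma 5.6** *If $R$ contains no target and no explicit arc leaves $R$, then $w(\partial R)=O(\eta)$.*

*Proof* Let $\chi$ be the number of implicit arcs leaving $R$. Then $\mathrm{out}_x(R)=\chi$, so $g_p(R)\le\chi$ by (4.1). Edges outside $F$ also contribute exactly $\chi$ to each $\mathrm{out}_{x^\pm}(R)$, and they have weight zero. Hence the numbers $d^\pm=g_{p^\pm}(R)-\chi$ are nonnegative, and $w(\partial R)\le d^-+d^+$. By Lemmas 4.3 and 4.1,
$$\theta_0(d^-+d^+)\le\theta d^-+(1-\theta)d^+\le g_p(R)-\chi+O(\delta^2\mu_0t(R))\le O(\eta).\qquad\square$$

The search starts at a given node and runs in rounds. Let $R_0$ be the set reachable from that node by explicit arcs. We maintain ordered pairs of blocks, initially the single pair on level $0$. During round $i$, the set $R_i$ is fixed, and each awake pair $(J,J')$ is handled by the first rule that applies.

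1. *Delete* the pair if $J'$ is full or no implicit arc goes from $J$ to $J'$.
2. If $J$ is empty, let the pair *sleep* until the first round in which $J$ is not empty.
3. If a block of the pair is mixed, *split* it. If both are mixed, split one whose level is smallest. Splitting replaces the pair by one pair for each child of that block, and these are handled in the same round.
4. Otherwise $J$ is full and $J'$ is empty. The pair *fires*: we record one implicit arc from $J$ to $J'$ and keep the pair for the next round.

To obtain $R_{i+1}$, add the heads of the recorded arcs to $R_i$ and close under explicit arcs. The search stops when a target is reached or when no pair fires in a round.

**Theorem 5.1** (Implicit search) *In $\tilde O(\alpha Z+|F|)$ time, the search finds either a simple residual path to a target, or a set that contains the start, contains no target, and is left by no residual arc.*

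*Proof* Every implicit arc with an unreached head belongs to exactly one current pair. If no pair fires, all remaining pairs sleep, so no arc leaves $R_i$. If a target is reached, predecessor pointers give the path.

We disable the edges of $F$ in the range tree for the duration of the search, so each rule takes $\tilde O(1)$ time. Explicit closures and the counters of reached nodes in each block cost $O(|F|+NL)$ in total. A pair sleeps at most once and fires at most once, and no pair is created twice. It therefore suffices to show that $\tilde O(\alpha Z)$ pairs are split.

By Lemmas 5.3 and 5.6, there is $D=O(\alpha Z)$ such that level $j$ has at most $D/b_j$ mixed blocks in every round. We also use the following fact.

$(*)$ *If an implicit arc has its tail in $R_i$ and round $i+L+1$ takes place, then its head is in $R_{i+L+1}$.*

Indeed, while the head is unreached, a pair containing the arc fires in each round. If the head remains unreached, the second block becomes mixed and is split in the next round. So the level of that block increases between firings, and a firing on level $L$ reaches the head.

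*Fine splits.* Call a split *fine* if the split block has a larger level than its partner $Y$. We claim that, for each $Y$, there are $O(L)$ rounds such that every block finely split against $Y$ is mixed in one of them. In a fine split, $Y$ is not mixed, so there are two cases.

* $Y$ is the second block and is empty. Let $i_0$ be the last round in which $Y$ is empty. A block $J$ split against $Y$ has an implicit arc into $Y$. If the split precedes round $i_0-L-1$, then $J$ is still mixed in that round, by $(*)$. So $J$ is always mixed in some round of $[i_0-L-1,i_0]$.
* $Y$ is the first block and is full. Let $i_0$ be the first round in which $Y$ is full. A pair surviving that round whose first block is an ancestor of $Y$ has fired, so its first block is full and is never split again. Thus later pairs with first block $Y$ descend from pairs that already had it. By $(*)$, none of them fires in round $i_0+L+1$, so none survives that round. The split therefore occurs in $[i_0,i_0+L+1]$.

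*Pairs whose levels differ by at least two.* Let $Y$ be the block with the smaller level $j$, and let $Y'$ be the other. In the history of the pair, the parent of $Y'$ was finely split against $Y$ or an ancestor of $Y$. There are $O(L)$ choices each for that partner, for the round supplied by the claim, and for the level of $Y'$. There are then at most $D/b_j$ choices for the parent. Summing $O(L^3D/b_j)$ over all $Y$ gives $O(L^4D)$ pairs.

*Split pairs whose levels differ by at most one.* Only $O(1)$ of these involve level $0$. For any other such pair $(J,J')$, let $Y,Y'$ be the parents of $J,J'$. Both were split earlier, so each is mixed in some round. Let $\mathsf{first}(Y)$ and $\mathsf{full}(Y)$ be the first rounds in which $Y$ is nonempty and full, with value one past the last round if there is none.

When the pair is split, $J$ is not empty, $J'$ is not full, and an implicit arc goes from $J$ to $J'$. Together with $(*)$, this gives
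$$\mathsf{first}(Y)<\mathsf{full}(Y'),\qquad \mathsf{first}(Y')\le\mathsf{full}(Y)+L+1.$$
Charge the pair to the parent with the larger value $i$ of $\mathsf{first}$. The other parent is mixed in some round of $[i-L-2,i]$. Since $b_j\le b_{j+1}\le2b_j$, a block on level $j$ receives $O(LD/b_j)$ charges. This gives $O(L^2D)$ pairs and completes the proof. □

### 5.4 Repairing assignments

Let $I'$ be a proper descendant of the prepared interval $I$, and let $p$ be a test point of $I'$ with denominator $q$. The parent of $I'$ already has two feasible assignments. `Repair` forms their convex combination with the coefficient of Lemma 4.3 and rounds it. While some node is overloaded, it searches from that node and acts as follows.

* If the search finds a path, it moves a share of $1/q$ along each arc and rounds again.
* If the search finds a set $R$, it returns $R$.

The move is valid because all shares and capacities lie in $\frac1q\mathbb Z$, and it lowers the excess by $1/q$. A returned set has $\mathrm{out}_x(R)=0$, an overloaded node and no target. By (4.1), it is a witness.

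**Lemma 5.7** *If $I'$ is live, `Repair` solves $p$ in time*
$$\tilde O\left(\frac{M}{\ell(I')}\cdot\alpha\Bigl(Z+\frac{nM}{X^2}\Bigr)\right).$$

*Proof* Let $\delta'$ be the length of $I'$. By Lemmas 4.3 and 4.1, the convex combination has excess $O(\delta'^2M)$. By Lemma 4.2, the number of searches is therefore $O(q\delta'^2M)=O(M/\ell(I'))$.

An augmentation raises $\Phi$ by at most $N/q$ and lowers the excess by $1/q$, so it does not increase $\Psi_p$. Neither does rounding. Throughout `Repair`, $\Phi$ thus exceeds the larger of the parent's two values by at most $O(N\delta'^2M)$. These increments form a geometric series along the path from $I$ to $I'$. By Lemma 5.5, every assignment below $I$ has $\Phi=O(\alpha N\eta)$, where $\eta\le M/X^2$.

Lemma 5.4 now gives
$$|F|=O(N+\alpha N\eta)=O\bigl(\alpha(Z+nM/X^2)\bigr).$$
Up to logarithms, this also bounds the cost of the convex combination, of each rounding and, by Theorem 5.1, of each search. Since $M/\ell(I')\ge1/81$, the initial steps are covered as well. □

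### 5.5 The exact algorithm

**Theorem 5.2** *Algorithm 1 takes $Xm^{1+o(1)}$ time, and it finds a witness in every promising trial.*

*Proof* Suppose that a promising trial finds no witness. Consider a visited interval containing $z^*$. Its test points have feasible assignments in an instance of which $A^*$ is a set, by Lemma 5.5. Hence $g_{p^\pm}(A^*)\ge0$. By Lemma 4.4, the child containing $z^*$ is a successor and is visited too. Starting from $[1,2)$, this continues forever, although intervals with $5\delta^2<\gamma$ have no successors. This is a contradiction.

For the running time, note that only $O(\log n)$ lengths occur and that each interval is visited at most once.

A call to `Global` reaches line 4 only if $\delta>1/X$ or $I$ is irregular. There are $O(X)$ intervals of the first kind. By Lemma 4.1,
$$y^2=\frac{K^2}{Z}\le\frac{K^3}{XM}\le\frac{64n^2}{X}.$$
By Lemma 4.6 and $X\ge n^{3/4}$, the number of irregular intervals with $\delta\le1/X$ is therefore
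$$\tilde O\bigl(n/\sqrt X+n^3/X^3\bigr)=\tilde O(n^{3/4}).$$
So there are $\tilde O(X)$ calls to `Global`. Each costs $m^{1+o(1)}$ apart from its calls to `Global` and `Local`.

Intervals handled by `Repair` are live and have $\delta\le1/X$. For them $\delta M\le K$, because $r^{2/3}\le n^{2/3}\le X$. By Lemmas 4.5 and 5.7, their total cost is
$$\tilde O\bigl(\alpha(KZ+KnM/X^2)\bigr).$$
Here $KZ=O(MX)$, and $Kn\le4n^{5/3}m^{1/3}\le4X^3$. The cost is thus $\tilde O(\alpha MX)$. □

*Proof of Theorem 1.1* The $O(\log n)$ trials solve Problem 3.1 in $Xm^{1+o(1)}$ time. Set $\gamma=n^{-6}/8$. Maintain numbers $\rho_l<\rho_h$ and a set $A$ with $\rho(A)>\rho_l$ and $\rho^*<(1+\gamma)\rho_h$. Start with $\rho_l=1/2$, $\rho_h=n$ and a single edge. Solving the gap problem at the midpoint halves the range. After $O(\log n)$ steps, $\rho_h\le(1+\gamma)\rho_l$, and so
$$1\le(\rho^*/\rho(A))^2<(1+\gamma)^4<1+n^{-6}.$$
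The squared ratio is a fraction with denominator $e(A)^2s^*t^*\le n^6$. It must equal one, so $A$ is a DDS. □

**Comparison with the state of the art** Algorithm 1 shares its outer recursion with `DC-Exact` [18] and `CP-Exact` [17]. Its better worst-case bound has three sources.

1. *Fewer flow problems.* It visits $\tilde O(X+K)$ intervals per trial, where $K\le4n^{2/3}m^{1/3}$. The earlier bounds allow $n^2$ ratios.
2. *Reuse of solutions.* Only $\tilde O(X)$ of these problems are solved from scratch. The others share $\tilde O(K)$ augmenting paths.
3. *Cheaper paths.* Scanning the graph for each path would give a bound of $\tilde O(Km)$. Theorem 5.1 reduces the total to $Xm^{1+o(1)}$.

## 6 Conclusion

We have shown that an exact DDS of an unweighted graph can be found deterministically in $mn^{3/4+o(1)}$ time when $m\le n^{7/4}$, and in at most $mn^{7/9+o(1)}$ time in general. The method combines test points of small denominator with a residual search that examines pairs of blocks. The result is asymptotic, and we have not implemented the algorithm. The larger exponent on denser graphs comes only from handling the edges in $F$, and reducing that cost is a natural next step.

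## 7 Appendix

### 7.1 Counting live intervals

Call $P\in\Lambda$ *trivial* if it is a multiple of $z$. A nonzero trivial polynomial has $\|P\|_I\ge\delta^{-2}$. Let $h(I)$ be the least norm of a nontrivial polynomial in $\Lambda$.

**Lemma 7.1** *For each length $\delta$ and each $H\le n^{O(1)}$, there are $\tilde O(Hr^{-2/3})$ intervals of that length with $h(I)\le H$. The sum of $H/h(I)$ over them is also $\tilde O(Hr^{-2/3})$.*

*Proof* A nontrivial $P$ of degree at most one satisfies
$$r\le|P(0)|=|P(c)-cP'(c)|\le3\delta\|P\|_I.$$
One of degree two has norm at least $r$. Hence $h(I)\ge r/3$, and the second claim follows from the first by grouping the values $h(I)$ by powers of two.

If $3\delta H\ge r$, there are only $1/\delta\le3H/r\le6Hr^{-2/3}$ intervals in all. Otherwise, for each counted interval, choose a nontrivial polynomial of norm at most $H$. It has degree two, and after a sign change its leading coefficient $a$ lies in $[r,H]$. Group the intervals by the range $[a_0,2a_0)$ containing $a$, where $a_0=2^ir$. There are $O(\log n)$ groups. Fix one and put $\phi=\delta H/a_0\ge\delta$. Completing the square gives
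$$P/a=(z-\xi)^2+\beta,\qquad |\xi-c|\le\phi/2,\quad|\beta|\le5\phi^2/4.$$

Take three intervals of the group with centers $c_1<c_2<c_3$, at mutual distance at least $4\phi$. Up to sign, the determinant of the coefficient vectors of their polynomials is
$$2a_1a_2a_3\prod_{i<j}(\xi_j-\xi_i)\cdot\Bigl(1+\sum_i\frac{\beta_i}{\prod_{j\ne i}(\xi_i-\xi_j)}\Bigr).$$
The $\xi_i$ are at least $3\phi$ apart, so the sum has absolute value at most $5/12$. The determinant is therefore nonzero and is $O(a_0^3(c_3-c_1)^3)$. Three independent vectors of $\Lambda$ have determinant at least $r^2$ in absolute value. Thus $c_3-c_1=\Omega(r^{2/3}/a_0)$.

A maximal $4\phi$-separated set of centers consequently has $O(1+a_0r^{-2/3})=O(a_0r^{-2/3})$ members. Every center of the group is within $4\phi$ of a member, and each member accounts for $O(\phi/\delta)=O(H/a_0)$ centers. So the group has $O(Hr^{-2/3})$ intervals. □

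*Proof of Lemma 4.5* Live intervals with $\ell(I)=h(I)$ contribute $\tilde O(K)$, by Lemma 7.1 with $H=81M$. Each of the at most $1/\delta$ others contributes at most $\delta^2M$. □

### 7.2 Counting irregular intervals

*Proof of Lemma 4.6* Fix one of the $O(\log n)$ values of $H$ in Definition 4.1 and put $\tau=\delta^2M^2/(ZH)$. Then
$$\tau\ge\delta^2H,\qquad y=\frac{\sqrt{H\tau}}{\delta r^{2/3}}.$$
If $\tau\ge H$, then $y\ge1/(2\delta)$ and the bound is immediate. Assume $\tau<H$, and say that $P$ *serves* $I$ if it satisfies Definition 4.1 with this $H$.

The identity $cP'(c)-P(c)=\mu'tc^2-\lambda's$ shows that a serving polynomial has
$$|P'(c)|\le\min\{5H,\tau/\delta\}\le\sqrt{5H\tau/\delta}.$$
Classify the pairs $(P,I)$ by the least integer $j\ge0$ with $|P'(c)|\le\sigma:=2^j\sqrt{H\tau}$. There are $O(\log n)$ classes, and we fix a nonempty one. In it, $\sigma=O(H)$ and $\sigma=O(\sqrt{H\tau/\delta})$.

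Let $\phi$ be the largest power of two not exceeding $\min\{1,\sigma/H\}$. Then $\phi\ge\delta$ and $\phi=\Theta(\sigma/H)$. Let $J$ be the interval of length $\phi$ containing $I$. Since $\tau\le\sigma^2/H$, expanding $P$ about $c$ gives
$$\|P\|_J\le C_2H\tag{7.1}$$
for an absolute constant $C_2\ge1$. In particular, $h(J)\le C_2H$.

If $j=0$, Lemma 7.1 bounds the number of served intervals by $\tilde O(Hr^{-2/3})\cdot\phi/\delta=\tilde O(y)$.

Now let $j\ge1$, so that $\sigma/2<|P'(c)|\le\tau/\delta$. For a fixed $P$, the set where $|P|\le\tau$ and $|P'|\ge\sigma/2$ consists of at most two segments, each of length at most $4\tau/\sigma$. Thus $P$ serves $O(\tau/(\sigma\delta))$ intervals in this class. Any family of $O(\sigma^2H/r^2)$ polynomials therefore serves
$$O\left(\frac{\sigma H\tau}{\delta r^2}\right)=O\left(\frac{(H\tau)^{3/2}}{\delta^{3/2}r^2}\right)=O(\delta^{3/2}y^3)\tag{7.2}$$
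intervals. We distinguish two cases.

*Case 1: $\sigma^2\ge H$.* The discriminant of a serving polynomial satisfies
$$|e^2-4\lambda'\mu'st|=|P'(c)^2-4\mu'tP(c)|\le5\sigma^2.$$
For given $s,t\ge1$, this leaves $O(1+\sigma^2/(r\sqrt{st}))$ values of $e$. Summing over $s,t\le H/r$ gives $O(H^2/r^2+\sigma^2H/r^2)=O(\sigma^2H/r^2)$ polynomials.

If $st=0$, then $|e|\le3\sigma$, and $|P(c)|\le\tau\le\sigma$ gives $1\le s+t\le7\sigma/r$. As $\sigma^2\ge H\ge r\ge1/8$, there are $O(\sigma^2/r)=O(\sigma^2H/r^2)$ such polynomials. So (7.2) applies.

*Case 2: $\sigma^2<H$.* For each $J$ with $h(J)\le C_2H$, consider the lattice points in the ball (7.1). In coefficient space, this ball has volume $O(H^3\phi^3)=O(\sigma^3)$.

Suppose first that these points span three dimensions, and let $k$ be their number. We use Blichfeldt's argument [4]. Their convex hull has a triangulation with at least $k-3\ge k/4$ lattice tetrahedra, each of volume at least $r^2/6$. Hence $k=O(\sigma^3/r^2)$. Over the at most $1/\phi$ intervals $J$, this gives $O(\sigma^2H/r^2)$ polynomials, and (7.2) applies.

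Suppose instead that the points lie in a plane. Nonzero trivial polynomials have norm at least $\phi^{-2}\ge H^2/\sigma^2>H$, so $\ell(J)\ge h(J)/C_2$. The points are $\ell(J)$-separated, so packing in the plane bounds their number by $O((H/h(J))^2)$. The number of served intervals inside $J$ is then at most
$$\min\left\{\frac\phi\delta,\ O\Bigl(\frac{\tau}{\sigma\delta}\cdot\frac{H^2}{h(J)^2}\Bigr)\right\}=O\left(\frac{\sqrt{\tau/H}}{\delta}\cdot\frac{H}{h(J)}\right),$$
where we bounded the minimum by the geometric mean. By the second claim of Lemma 7.1, the sum over $J$ is $\tilde O(y)$. □
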